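\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the optimal average-case rate\\
for distributed consensus on regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the consensus problem, agents placed at the vertices of a graph must find the mean of their vectors while talking only to their neighbors. Nguyen, Rogozin and Gasnikov derived the first-order method with the least expected error on large random $k$-regular graphs, and determined this error up to a constant factor. We give a short proof of both results that uses no theorem on orthogonal polynomials. After rescaling, the residual polynomials of the method all have integral one against the limiting spectrum, and a gossip step turns each of them into a convex combination of its predecessor and its successor. These two facts give optimality, together with the exact error $(k-2)/(k(k-1)^t-2)$ after $t$ steps for data of unit variance. They also give the exact error of the Heavy Ball method.
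\end{abstract}

\section{Introduction}

Averaging over a network is a basic step in many distributed algorithms \cite{boyd}. Every vertex of a graph starts with a vector, and all vertices want to learn the mean of these vectors. Information travels along one edge per round, so the question is how small the error can be made in $t$ rounds.

\subsection{Average-case optimization analysis}

Consensus amounts to minimizing a quadratic function. For a random quadratic, the expected error of a first-order method is the integral of a squared polynomial against the expected spectral distribution $\mu$, and the best polynomials are orthogonal for $\lambda\,d\mu(\lambda)$ \cite{pedregosa}. Nguyen, Rogozin and Gasnikov \cite{nrg} applied this theory to random regular graphs. They obtain the orthogonal polynomials from the Bernstein--Szeg\H{o} formula and convert them to a recurrence. For the rate, they expand the square, bound the weight above and below, evaluate the resulting trigonometric integrals, and compute a product of step-sizes.

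The closest earlier work is by Berthier, Bach and Gaillard \cite[Section 9]{bbg}. They showed that the message-passing algorithm of \cite{moallemi}, which averages over balls when the graph is a tree, coincides on regular graphs with the best polynomial iteration for the infinite regular tree. This is the same method as in \cite{nrg}. Its polynomials also occur in spectral graph theory, as partial sums of the non-backtracking polynomials, and their orthogonality is recorded by Nozaki \cite[Section 3]{nozaki}.

Two other routes to the error, and even to its exact value, can be assembled from this literature. One combines the orthogonality relations of the non-backtracking polynomials (see \cite[Lemma 2.5]{sodin} or \cite[Theorem 2.1]{gong}) with the extremal property of kernel polynomials \cite[Section 3.1]{szego}. The other combines averaging over balls with Kesten's computation of the spectral measure of the tree \cite{kesten}. Each rests on a theorem about $\mu$ that needs its own proof. We isolate the one consequence of these theorems that matters, equation \eqref{eq:one} below. We verify it directly, and a few lines of algebra then finish the proof.

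\subsection{Contributions}

We reprove Theorems 5.1--5.3 of \cite{nrg}, keeping the numbers of the arXiv version.

\begin{itemize}
\item \textbf{Derivation of the Optimal Method.} We prove one identity, Lemma \ref{lem:key}, from a geometric series and a convex combination. Orthogonality, optimality and the rate each follow by substituting one polynomial into it. The proof needs no Bernstein--Szeg\H{o} formula, general optimality theorem, second family of orthogonal polynomials, or tree.
\item \textbf{Analysis of the Optimal Method.} The argument yields equalities where \cite{nrg} has two-sided bounds, both for the optimal method and for the Heavy Ball method.
\end{itemize}

What we offer as new is the argument; its ingredients are classical. The series we use is the Chebyshev expansion of the Kesten--McKay density, found for example in Serre \cite[Section 2]{serre}. Lemma \ref{lem:key} is an instance of the reproducing property of kernel polynomials \cite{szego}. Passing from the integrals of a sequence of polynomials to their moments by means of a recurrence is the device behind the usual proof of Favard's theorem \cite[Chapter I]{chihara}.

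\section{Consensus Problem}

Fix $k\ge 3$ and put $q=k-1$. Let $G$ be a $k$-regular graph on $n$ vertices with adjacency matrix $A$, and let
\[
L=I_n-\tfrac1k A,\qquad \mathbf L=L\otimes I_d,\qquad
\Pi=\tfrac1n\mathbf 1\mathbf 1^\top\otimes I_d .
\]
The initial vectors of the agents are stacked into $x_0\in\mathbb R^{nd}$, and the target is $x_*=\Pi x_0$. Since $\mathbf L\Pi=0$, the target minimizes $f(x)=\frac12x^\top\mathbf Lx$. Computing the gradient $\nabla f(x)=\mathbf Lx$ takes one round of communication.

\section{Polynomial-Based Iterative Methods}

\subsection{Residual Polynomials}

An \emph{oblivious first-order method} has the form $x_{t+1}=x_0+\sum_{s\le t}a_{ts}\mathbf Lx_s$, with coefficients chosen in advance. By induction, $x_t=P_t(\mathbf L)x_0$ for a polynomial $P_t$ with $\deg P_t\le t$ and $P_t(0)=1$, called the \emph{residual polynomial}. As $\mathbf Lx_*=0$, we have
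\begin{equation}\label{eq:residual}
x_t-x_*=P_t(\mathbf L)(x_0-x_*).
\end{equation}

\subsection{Polyak Momentum}

The Heavy Ball method \cite{polyak}, tuned to an interval $[\lambda_{\min},\lambda_{\max}]$ and initialized as in \cite{nrg}, is
\begin{equation}\label{eq:hb}
x_1=x_0-\frac{h}{1+m}\mathbf Lx_0,\qquad
x_{t+1}=x_t+m(x_t-x_{t-1})-h\mathbf Lx_t,
\end{equation}
where
\[
m=\left(\frac{\sqrt{\lambda_{\max}}-\sqrt{\lambda_{\min}}}{\sqrt{\lambda_{\max}}+\sqrt{\lambda_{\min}}}\right)^2,\qquad
h=\frac{4}{\left(\sqrt{\lambda_{\max}}+\sqrt{\lambda_{\min}}\right)^2}.
\]

\section{Framework for average-case analysis}

Let $G$ be uniform among the simple $k$-regular graphs on $n$ vertices, with $nk$ even. The \emph{expected spectral distribution} $\mu_n$ is the law of a uniformly chosen eigenvalue of $L$. It is supported in $[0,2]$. The initial error is taken to be isotropic in the subspace where it lies, namely the kernel of $\Pi$.

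\begin{assumption}
The vector $x_0-x_*$ is independent of $G$, and $\mathbb E(x_0-x_*)(x_0-x_*)^\top=R^2(I-\Pi)$ with $R>0$.
\end{assumption}

By \eqref{eq:residual} and $P_t(\mathbf L)\Pi=\Pi$, the expected error per coordinate is
\begin{equation}\label{eq:finite}
\frac{1}{nd}\,\mathbb E\|x_t-x_*\|^2
=\frac{R^2}{nd}\,\mathbb E\tr\bigl(P_t(\mathbf L)^2-\Pi\bigr)
=R^2\left(\int P_t^2\,d\mu_n-\frac1n\right).
\end{equation}
In \cite{nrg} the covariance is written as $R^2I$, which only removes the vanishing term $1/n$.

\section{Optimal method for regular graph}

\subsection{Spectrum of regular graph}

McKay's theorem \cite{mckay} states that, for fixed $k$ and $n\to\infty$, the measures $\mu_n$ converge weakly to
\begin{equation}\label{eq:mu}
d\mu(\lambda)=\frac{k}{2\pi}\,
\frac{\sqrt{4q/k^2-(1-\lambda)^2}}{1-(1-\lambda)^2}\,d\lambda
\quad\text{on}\quad
[\lambda_{\min},\lambda_{\max}]=\left[1-\frac{2\sqrt q}{k},\,1+\frac{2\sqrt q}{k}\right].
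\end{equation}
For each fixed $t$, the error \eqref{eq:finite} therefore tends to
\begin{equation}\label{eq:error}
\mathcal E_t=R^2\int P_t^2\,d\mu .
\end{equation}
We call $\mathcal E_t$ the \emph{expected error}. It is the quantity that \cite{nrg} denotes by $\mathbb E\|x_t-x_*\|^2$ and estimates. Here, as there, McKay's theorem serves only to set up the problem. The proofs below use nothing about $\mu$ except formula \eqref{eq:mu}.

\subsection{Optimal method}

\begin{algorithm}[H]
\caption{The method of \cite[Algorithm 3]{nrg}}\label{alg:opt}
\begin{algorithmic}
\State \textbf{Input:} $x_0$ and the degree $k$.
\State \textbf{Initialize:} $\delta_0=\frac{k}{k+1}$, \quad $x_1=x_0-\delta_0\mathbf Lx_0$
\For{$t=1,2,\dots$}
\State $\delta_t=\left(1-\frac{q}{k^2}\,\delta_{t-1}\right)^{-1}$
\State $x_{t+1}=x_t+(\delta_t-1)(x_t-x_{t-1})-\delta_t\mathbf Lx_t$
\EndFor
\end{algorithmic}
\end{algorithm}

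The residual polynomials of Algorithm \ref{alg:opt} are
\begin{equation}\label{eq:Q}
Q_0=1,\qquad Q_1=1-\delta_0\lambda,\qquad
Q_{t+1}=\delta_t(1-\lambda)Q_t+(1-\delta_t)Q_{t-1}\quad(t\ge1).
\end{equation}

\begin{theorem}\label{th:opt}
The polynomials $Q_t$ satisfy $\deg Q_t=t$ and $Q_t(0)=1$, and they are orthogonal with respect to $\lambda\,d\mu(\lambda)$. Moreover, $Q_t$ is the unique minimizer of $\int P^2\,d\mu$ over polynomials with $\deg P\le t$ and $P(0)=1$. Hence, at every iteration, Algorithm \ref{alg:opt} has the least expected error of all oblivious first-order methods.
\end{theorem}

For the proof we rescale the $Q_t$ so that their recurrence has constant coefficients. Define
\begin{equation}\label{eq:F}
F_0=1,\qquad F_1=k(1-\lambda)+1,\qquad
F_{t+1}=k(1-\lambda)F_t-qF_{t-1}\quad(t\ge1),
\end{equation}
and let $N_t=F_t(0)$. Clearly $\deg F_t=t$.

\begin{lemma}\label{lem:scale}
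For all $t\ge0$,
\[
N_t=\frac{kq^t-2}{k-2},\qquad \delta_t=\frac{kN_t}{N_{t+1}},\qquad Q_t=\frac{F_t}{N_t}.
\]
\end{lemma}

All three theorems come from the following identity.

\begin{lemma}\label{lem:key}
For every $t\ge0$ and every polynomial $P$ of degree at most $t$,
\[
\int P\,F_t\,d\mu=P(0).
\]
\end{lemma}

Both lemmas and Theorem \ref{th:opt} are proved in Appendix \ref{app:opt}. The next two theorems are proved in Appendix \ref{app:rates}.

\subsection{Expected errors}

\subsubsection{Optimal method}

\begin{theorem}\label{th:rate}
For every $t\ge0$, the expected error of Algorithm \ref{alg:opt} is
\[
\mathcal E_t=\frac{R^2}{N_t}=\frac{R^2(k-2)}{k(k-1)^t-2}.
\]
In particular,
\[
\mathcal E_t=\Theta\left(\left(\frac1{k-1}\right)^t
\left(\frac{1}{1+\frac{2}{k-2}\left(1-\frac1{(k-1)^t}\right)}\right)^2\right),
\]
with lower constant $R^2$ and upper constant $\frac{k}{k-2}R^2$.
\end{theorem}

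The proof in \cite{nrg} gives the same lower constant and the upper constant $\bigl(\frac{k}{k-2}\bigr)^2R^2$. The number $N_t$ is the size of a ball of radius $t$ in the $k$-regular tree. So $\mathcal E_t$ is the variance of an average over such a ball, in agreement with the picture in \cite{bbg}.

\subsubsection{Heavy Ball method}

\begin{theorem}\label{th:hb}
For every $t\ge1$, the expected error of the method \eqref{eq:hb}, tuned to the interval in \eqref{eq:mu}, is
\[
\mathcal E_t=\frac{R^2}{k(k-1)^{t-1}}=\Theta\left(\left(\frac1{k-1}\right)^t\right).
\]
\end{theorem}

The parameters of this method are $h=k/q$ and $m=1/q$ (see Appendix \ref{app:rates}). By Lemma \ref{lem:scale} they are the limits of $\delta_t$ and $\delta_t-1$, as noted in \cite{nrg}. The ratio of the optimal error to the Heavy Ball error tends to $(k-2)/(k-1)$, which is $1/2$ for cubic graphs.

\section{Conclusions and Future Work}

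The optimality and the rate of Algorithm \ref{alg:opt} rest on two facts: each $F_t$ has integral one, and multiplication by $1-\lambda$ averages $F_{t-1}$ and $F_{t+1}$. As in \cite{nrg}, the size of the graph tends to infinity before the number of iterations does. When $t$ grows with $n$, eigenvalues outside the support of $\mu$ may matter, and the present argument does not address that regime.

\begin{thebibliography}{99}

\bibitem{bbg}
R.~Berthier, F.~Bach, and P.~Gaillard.
Accelerated gossip in networks of given dimension using Jacobi polynomial iterations.
\emph{SIAM Journal on Mathematics of Data Science}, 2(1):24--47, 2020. Section numbers refer to arXiv:1805.08531.

\bibitem{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
Randomized gossip algorithms.
\emph{IEEE Transactions on Information Theory}, 52(6):2508--2530, 2006.

\bibitem{chihara}
T.~S. Chihara.
\emph{An Introduction to Orthogonal Polynomials}.
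Gordon and Breach, 1978.

\bibitem{gong}
Y.~Gong, W.~Li, and S.~Liu.
Spectral convergence of random regular graphs: Chebyshev polynomials, non-backtracking walks, and unitary-color extensions.
arXiv:2406.05759, 2024.

\bibitem{kesten}
H.~Kesten.
Symmetric random walks on groups.
\emph{Transactions of the American Mathematical Society}, 92:336--354, 1959.

\bibitem{mckay}
B.~D. McKay.
The expected eigenvalue distribution of a large regular graph.
\emph{Linear Algebra and its Applications}, 40:203--216, 1981.

\bibitem{moallemi}
C.~C. Moallemi and B.~Van Roy.
Consensus propagation.
\emph{IEEE Transactions on Information Theory}, 52(11):4753--4766, 2006.

\bibitem{nrg}
N.~T. Nguyen, A.~Rogozin, and A.~Gasnikov.
Average-case optimization analysis for distributed consensus algorithms on regular graphs.
\emph{Russian Journal of Nonlinear Dynamics}, 20(5):907--931, 2024. arXiv:2409.00605.

\bibitem{nozaki}
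H.~Nozaki.
Linear programming bounds for regular graphs.
\emph{Graphs and Combinatorics}, 31:1973--1984, 2015. arXiv:1407.4562.

\bibitem{pedregosa}
F.~Pedregosa and D.~Scieur.
Acceleration through spectral density estimation.
In \emph{International Conference on Machine Learning}, pages 7553--7562. PMLR, 2020.

\bibitem{polyak}
B.~T. Polyak.
Some methods of speeding up the convergence of iteration methods.
\emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

\bibitem{serre}
J.-P. Serre.
R\'epartition asymptotique des valeurs propres de l'op\'erateur de Hecke $T_p$.
\emph{Journal of the American Mathematical Society}, 10(1):75--102, 1997.

\bibitem{sodin}
S.~Sodin.
Random matrices, non-backtracking walks, and orthogonal polynomials.
\emph{Journal of Mathematical Physics}, 48:123503, 2007. arXiv:math-ph/0703043.

\bibitem{szego}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}.
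American Mathematical Society, 1939.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Derivation of optimal method}\label{app:opt}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
At $\lambda=0$, the recurrence \eqref{eq:F} reads $N_{t+1}=kN_t-qN_{t-1}$, with $N_0=1$ and $N_1=k+1$. Since $k=q+1$, this gives $N_{t+1}-N_t=kq^t$, and summing gives the formula for $N_t$. Dividing the same relation by $kN_t$, we get
\[
\frac{N_{t+1}}{kN_t}=1-\frac{q}{k^2}\cdot\frac{kN_{t-1}}{N_t}.
\]
So $kN_t/N_{t+1}$ obeys the recurrence of $\delta_t$. It also starts at $k/(k+1)$, and hence equals $\delta_t$. It follows that $1-\delta_t=-qN_{t-1}/N_{t+1}$ for $t\ge1$. Dividing \eqref{eq:F} by $N_{t+1}$ now shows that $F_t/N_t$ obeys the recurrence \eqref{eq:Q}, and it agrees with $Q_t$ for $t=0,1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
\emph{Step 1: the case $P=1$.} We show that
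\begin{equation}\label{eq:one}
\int F_t\,d\mu=1\qquad\text{for all }t\ge0.
\end{equation}
Substitute $k(1-\lambda)=2\sqrt q\cos\theta$ with $0\le\theta\le\pi$. Then \eqref{eq:mu} becomes $d\mu=\frac2\pi\,g(\theta)\sin\theta\,d\theta$, where
\begin{equation}\label{eq:g}
g(\theta)=\frac{kq\sin\theta}{k^2-4q\cos^2\theta}
=\operatorname{Im}\frac{q}{qe^{-i\theta}-e^{i\theta}}
=\sum_{j\ge0}q^{-j}\sin\bigl((2j+1)\theta\bigr).
\end{equation}
The second equality holds because $qe^{-i\theta}-e^{i\theta}=(q-1)\cos\theta-ik\sin\theta$ has squared modulus $k^2-4q\cos^2\theta$. The third is a geometric series, uniformly convergent since $q\ge2$. Next,
\begin{equation}\label{eq:sine}
F_t\sin\theta=q^{t/2}\sin\bigl((t+1)\theta\bigr)+q^{(t-1)/2}\sin(t\theta),
\end{equation}
since the two sides agree for $t=0,1$ and both satisfy $y_{t+1}=2\sqrt q\cos\theta\,y_t-qy_{t-1}$.

Exactly one of the frequencies $t$ and $t+1$ is odd, say $2j+1$. Its coefficient is $q^j$ in \eqref{eq:sine} and $q^{-j}$ in \eqref{eq:g}. The functions $\sin\theta,\sin2\theta,\dots$ are orthonormal for $\frac2\pi\,d\theta$ on $[0,\pi]$, so $\int F_t\,d\mu=q^jq^{-j}=1$.

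\emph{Step 2: general $P$.} For $s\ge1$, the recurrence \eqref{eq:F} says that
\[
(1-\lambda)F_s=\frac1k\,F_{s+1}+\frac{k-1}{k}\,F_{s-1}.
\]
Applying this $j$ times, where $0\le j\le t$, writes $(1-\lambda)^jF_t$ as a convex combination of $F_{t-j},\dots,F_{t+j}$. By \eqref{eq:one} its integral is $1$, which is the value of $(1-\lambda)^j$ at $\lambda=0$. The powers $(1-\lambda)^j$ with $j\le t$ span the polynomials of degree at most $t$, so the lemma follows by linearity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
By Lemma \ref{lem:scale}, $Q_t=F_t/N_t$ has degree $t$ and $Q_t(0)=1$. For $s<t$, Lemma \ref{lem:key} applied to $\lambda Q_s$ gives $\int Q_sQ_t\,\lambda\,d\mu=0$. Also $\int Q_t^2\,\lambda\,d\mu>0$, because $\mu$ has a density and $\lambda_{\min}>0$.

If $\deg P\le t$ and $P(0)=1$, then Lemma \ref{lem:key} applied to $P-Q_t$ gives $\int(P-Q_t)Q_t\,d\mu=0$. Hence
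\[
\int P^2\,d\mu=\int Q_t^2\,d\mu+\int(P-Q_t)^2\,d\mu,
\]
and the last term is positive unless $P=Q_t$.
\end{proof}

\section{Convergence rates}\label{app:rates}

\subsection{Convergence rate of optimal method}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Lemma \ref{lem:key} applied to $Q_t$ gives
\[
\mathcal E_t=R^2\int Q_t^2\,d\mu=\frac{R^2}{N_t}\int Q_tF_t\,d\mu=\frac{R^2}{N_t}.
\]
For the second statement, let $c_t=1+\frac{2}{k-2}(1-q^{-t})$. Then $N_t=q^tc_t$, so $\mathcal E_t=R^2c_t\cdot q^{-t}c_t^{-2}$, and $1\le c_t<\frac{k}{k-2}$.
\end{proof}

\subsection{Convergence rate of Heavy Ball method}

\begin{proof}[Proof of Theorem \ref{th:hb}]
We have $\lambda_{\min}+\lambda_{\max}=2$ and $\sqrt{\lambda_{\min}\lambda_{\max}}=(k-2)/k$, so $m=1/q$ and $h=k/q$. The residual polynomials of \eqref{eq:hb} are therefore
\[
H_0=1,\qquad H_1=1-\lambda,\qquad qH_{t+1}=k(1-\lambda)H_t-H_{t-1}.
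\]
We claim that $kq^{t-1}H_t=F_t-F_{t-1}$ for $t\ge1$. Both sides equal $k(1-\lambda)$ at $t=1$ and $k^2(1-\lambda)^2-k$ at $t=2$. Both satisfy $y_{t+1}=k(1-\lambda)y_t-qy_{t-1}$ for $t\ge2$, which proves the claim.

By Lemma \ref{lem:key}, $\int F_sF_t\,d\mu=N_s$ whenever $s\le t$. Thus
\[
\int(F_t-F_{t-1})^2\,d\mu=N_t-2N_{t-1}+N_{t-1}=kq^{t-1},
\]
and so $\int H_t^2\,d\mu=1/(kq^{t-1})$.
\end{proof}

\end{document}
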